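# Near-Optimal Sequential Diagnosis with Many Classes and Many Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Chernoff's sequential design problem, a decision maker chooses which test to run next, when to stop, and which diagnosis to make. With a single test, exponential tilting of low rank is known to make the optimal policy computable for many classes. We show that, once there is a choice of tests, low rank no longer suffices but order does. Suppose that tests have finitely many outcomes, all costs lie in $[0,1]$, and every test costs at least $c>0$. Suppose also that we are given a partition of the $N+1$ classes into $w$ chains along which every test has a monotone likelihood ratio. We compute a policy within a factor $1+\varepsilon$ of the Bayes optimum, in time polynomial in the input size times $\exp\{O(w\varepsilon^{-2}\log^5(2N/(c\varepsilon)))\}$. No separation between classes is assumed. The policy uses a short, recursively updated statistic that approximately reconstructs the likelihood under every adaptive design. We also give limits. For tilting of rank two, it is NP-hard to distinguish an optimal cost of at most $1/100$ from one of at least $1/3$. Under the exponential time hypothesis, the factor $w$ cannot be replaced by a smaller power of $w$, and with general costs even one chain admits no constant-factor approximation in polynomial time.

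## 1. Introduction

A diagnostician usually has several tests available. They differ in cost and in the classes they separate, and the best next test depends on what has been seen so far. Often both the classes and the tests are numerous, and the classes have a natural order:

- **Adaptive assessment.** A patient or examinee has a latent level of impairment or ability. An item bank offers many types of question, and the chance of a positive answer to each rises with the level.
- **Fault grading and localization.** A machine has one of a few fault types, each with many degrees of severity. Or a line has a break at one of many positions, and noisy probes of unequal cost indicate on which side the break lies.

The optimal policy solves a dynamic program whose state has one coordinate per class. We ask which structure allows this program to be solved to a prescribed accuracy, without passing to a large-sample limit.

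### Relevant Literature

The problem originates with Chernoff (1959), whose procedure is optimal to first order as the sampling cost vanishes. Nitinawarat et al. (2013) and Naghshvar and Javidi (2013) extend the asymptotic theory, and the latter also bound the optimal cost at finite parameter values. Gan et al. (2021) give polynomial-time approximation algorithms for Bernoulli and normal outcomes. Their fully adaptive policy is within a factor $O(s^{-1}\log(N/\alpha)\log N)$ of the optimal sample size, where $\alpha$ is the error level and $s$ is the smallest nonzero Kullback–Leibler divergence. For noisy binary search, the worst-case number of queries is well understood (Burnashev and Zigangirov 1974, Karp and Kleinberg 2007, Gretta and Price 2024). These results do not give a factor $1+\varepsilon$ for an arbitrary instance with its own prior, costs, and noise.

Our starting point is Wang (2022), who treats a single test. When the class densities are exponential tilts of one another, he reconstructs the belief from a statistic whose dimension is the rank of the matrix of tilting parameters. He closes by suggesting that several sampling modes could be handled by adding columns to this matrix. We determine what happens in that setting.

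For partially observable Markov decision processes, Hsu et al. (2007) bound the cost of discounted planning through covering numbers of the reachable beliefs. Golowich et al. (2023) plan in quasi-polynomial time under an observability condition. That condition makes the observation distributions linearly independent, which is impossible when classes outnumber outcomes. Monotone likelihood ratios have long been used to derive the shape of optimal rules (Karlin and Rubin 1956, Lovejoy 1987, Krishnamurthy 2016). Here we use them to bound computation.

### Scope and Contributions

We consider a static hidden class, repeatable tests, and known distributions on a finite outcome set. We call the number $w$ of monotone likelihood ratio chains in a given partition of the classes its *width*.

First, we construct a statistic of length $w\varepsilon^{-2}$ times a polylogarithmic factor. Under every policy and every class, it reconstructs the likelihood to relative accuracy $\varepsilon$, up to a prescribed small mass (Theorem 1). The length does not depend on the number of tests or outcomes.

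Second, we show that policies using only this statistic can nearly match any policy, class by class. This yields approximation schemes for the Bayes problem and, with a small constraint violation, for problems with constraints on error probabilities (Theorem 2 and Corollary 1). For bounded width, fixed accuracy, and inverse-polynomial test costs, the Bayes scheme takes quasi-polynomial time. We know of no earlier $(1+\varepsilon)$ scheme of subexponential complexity for this problem, even for one chain and binary outcomes.

Third, we prove conditional lower bounds. Rank two is already NP-hard to approximate, and the dependence on width is essentially optimal (Theorem 3). For one chain with general costs, neither polynomial time nor a polylogarithmic dependence of the exponent on $1/\varepsilon$ is attainable (Theorem 4).

All proofs are in the appendix.

## 2. Sequential Diagnosis with a Choice of Tests

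The hidden class lies in $\mathcal N=\{0,\ldots,N\}$, $N\ge1$, and has prior $\boldsymbol\theta$. In each period $t=0,\ldots,T$, the decision maker takes one of two kinds of action.

- Run a test $m\in\mathcal M$. In class $i$, it costs $c_{im}$ and returns $y\in\mathcal Y$ with probability $f_i^m(y)$, independently of the past.
- Stop with a decision $d\in\mathcal D$, at cost $a_{id}$. Stopping is compulsory at $t=T$.

The sets $\mathcal M,\mathcal Y,\mathcal D$ are finite, and all costs lie in $[0,1]$. The data are rational numbers of total bit length $S$. The horizon $T\ge1$ is finite unless stated otherwise, and $R^\star$ denotes the minimum expected cost.

A history $H=(m_1,y_1,\ldots,m_t,y_t)$ has length $|H|=t$ and likelihood $\ell_i(H)=\prod_{n\le t}f_i^{m_n}(y_n)$. Policies may be randomized and history-dependent. For a policy $\sigma$, let $\sigma(H,\alpha)$ be the product of its probabilities of choosing $m_1,\ldots,m_t$ along $H$ and then the action $\alpha$. Put $\sigma(H)=\sum_\alpha\sigma(H,\alpha)$. A *criterion* is a functional

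$$
R(\sigma)=\sum_i\theta_i\sum_{t=0}^T\sum_{|H|=t}\sum_\alpha k_{it\alpha}\,\sigma(H,\alpha)\,\ell_i(H),\tag{1}
$$

where $\boldsymbol\theta$ is any probability vector and $k_{it\alpha}\in[0,1]$. The Bayes cost is a criterion. So are the error probability and the expected sample size under each single class.

**Definition 1.** A *chain* is an ordered set of classes such that, for each test $m$, the outcomes can be ordered to satisfy

$$
f_i^m(y)f_j^m(y')\ge f_i^m(y')f_j^m(y)\qquad\text{for } i<j \text{ in the chain and } y<y'.\tag{2}
$$

The outcome order may depend on both the test and the chain.

We assume that the input includes a partition of $\mathcal N$ into $w$ chains, together with these orders. Nothing is assumed about classes in different chains. Any two classes form a chain, so every instance has a partition with $w\le\lceil(N+1)/2\rceil$.

**Example 1.** With binary outcomes, (2) says that each test's response probability is monotone along the chain. Monotone item response models and noisy binary search therefore have $w=1$.

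**Example 2.** Suppose that the tests share their tilting parameters:

$$
f_i^m(y)=f_0^m(y)\exp\{\beta_{i0}^m+\boldsymbol\beta_i^{\mathsf T}\boldsymbol h_m(y)\},\qquad\boldsymbol\beta_0=\boldsymbol 0.\tag{3}
$$

Let $\mathbb B$ have rows $\boldsymbol\beta_i^{\mathsf T}$. Classes whose parameters lie on a line with direction $\boldsymbol v$ form a chain, with outcomes ordered by $\boldsymbol v^{\mathsf T}\boldsymbol h_m(y)$. Thus rank one gives $w=1$, and a square grid of parameters gives $w=\sqrt{N+1}$.

Even at rank one, the exact reconstruction of Wang (2022) does not give a small state space in (3). The log-likelihood contains $\sum_m n_m\beta_{i0}^m$, where $n_m$ counts the uses of test $m$, so that statistic acquires a counter for each test.

## 3. Belief Reconstruction along Chains

### 3.1. The Diagnostic Statistic

The statistic groups neighboring classes into cells and stores one likelihood per cell. It divides a cell when the tests begin to distinguish its members, and discards a cell when it becomes implausible. Dyadic cells with counters are familiar from streaming summaries (Shrivastava et al. 2004). Here the counters measure statistical information.

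Fix $\varepsilon,\eta\in(0,1]$ and set

$$
L=\Big\lceil\log\frac{20(N+1)(T+1)}{\varepsilon\eta}\Big\rceil,\qquad
\delta=\frac{\varepsilon}{1200L},\qquad \xi=\frac{\varepsilon}{2T},\qquad K=\frac{500\,wL^2}{\delta^2}.
$$

Halve each chain repeatedly, as evenly as possible, until single classes remain. The intervals in the resulting binary trees are the *cells*. For $I=[a,b]$, let

$$
B^m(I)=B^m(a,b)=-\log\sum_y\sqrt{f_a^m(y)f_b^m(y)}
$$

be the Bhattacharyya distance between its endpoints. Choose integer *charges* $g^m(I)$, equal to zero for single classes, such that

$$
B^m(I)\le\frac{\delta^2}{4T}\,g^m(I)\le B^m(I)+\frac{\delta^2}{2T}.\tag{4}
$$

Finally, let $\nu_i^m(y)=\lfloor\log_{1+\xi}f_i^m(y)\rfloor$. For now all probabilities are assumed positive. Theorem 2 removes this assumption.

**Definition 2.** A value $z$ of the *diagnostic statistic* is a set of disjoint cells. Each cell $I$ carries an integer counter $n_I$ and an integer level $\lambda_I$. The initial value $z_0$ consists of the $w$ chains, with all counters and levels zero. After test $m$ returns $y$, the next value $U(z,m,y)$ is obtained as follows.

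1. *Split.* Call $I=[a,b]$ *exhausted* if $n_I+g^m(I)>4T$. Say that it *jumps* if $\min\{f_a^m(y),f_b^m(y)\}<(1-\delta)\max\{f_a^m(y),f_b^m(y)\}$. While some cell is exhausted or jumps, replace it by its two halves, with the same level and with counter zero.
2. *Record.* For each cell $I=[a,b]$, add $g^m(I)$ to $n_I$ and add $\nu_a^m(y)$ to $\lambda_I$.
3. *Prune.* Subtract the largest level $\mu$ from all levels, and put $\kappa(z,m,y)=(1+\xi)^\mu$. Delete the cells with $(1+\xi)^{\lambda_I}<64^{-L}$.
4. *Cap.* If more than $K$ cells remain, delete them all.

The empty value is absorbing and has $\kappa=0$.

Let $u_i(z)=(1+\xi)^{\lambda_I}$ if class $i$ lies in a cell $I$ of $z$, and let $u_i(z)=0$ otherwise. Write $z(H)$ for the statistic after history $H$, and $\kappa(H)$ for the product of the factors $\kappa$ along it. The reconstructed likelihood is

$$
\hat\ell_i(H)=\kappa(H)\,u_i(z(H)).
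$$

The factor $\kappa(H)$ is common to all classes. Hence the reconstructed belief is proportional to $\theta_iu_i(z)$ and depends on the data only through $z$.

**Theorem 1.** *Suppose that the classes are partitioned into $w$ chains and all $f_i^m(y)$ are positive. The diagnostic statistic takes at most $\exp\{O(wL^5/\varepsilon^2)\}$ values. For every policy $\sigma$, class $i$, and period $t\le T$,*

$$
\sum_{|H|=t}\sigma(H)\big(\ell_i(H)-e^\varepsilon\hat\ell_i(H)\big)^+\le\eta,
\qquad
\sum_{|H|=t}\sigma(H)\big(\hat\ell_i(H)-e^\varepsilon\ell_i(H)\big)^+\le\eta.\tag{5}
$$

Constants in $O(\cdot)$ are absolute throughout.

### 3.2. Why Few Cells Suffice

The accuracy comes from the counters. A class passes through only $O(\log N)$ cells, and each cell ignores at most $\delta^2$ units of information before it is split. The total ignored information is therefore small, however many weak tests are run.

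The sparsity comes from the order. Information is superadditive along a chain. If many cells between two classes have been split, the data strongly distinguish those two classes, and it is unlikely that both remain plausible. The surviving part of each chain thus contains few cells, even when the true class lies in another chain.

### 3.3. The Optimality Equations on the Statistic

Replacing $\ell$ by $\hat\ell$ gives a dynamic program with finitely many states:

$$
J_t(z)=\min\Big\{\min_{d}\sum_i\theta_iu_i(z)a_{id},\ \ \min_m\Big[\sum_i\theta_iu_i(z)c_{im}+\sum_y\kappa(z,m,y)\,J_{t+1}(U(z,m,y))\Big]\Big\}.\tag{6}
$$

At $t=T$, only the first term is present. The weights $\kappa$ are not transition probabilities, and both halves of (5) are needed. The first prevents the minimization from exploiting underestimated costs. The second ensures that a good policy is still valued as good.

**Theorem 2.** *Suppose that a partition into $w$ chains is given, with zero probabilities allowed, and let $\varepsilon,\eta\in(0,1]$. There is a recursively updated statistic $z_t$ with $\exp\{O(wL^5/\varepsilon^2)\}$ values, independent of the prior and the costs, with the following properties.*

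1. *For every policy $\sigma$, there is a randomized policy $\sigma'$ depending only on $(t,z_t)$ such that $R(\sigma')\le(1+\varepsilon)R(\sigma)+\eta$ for all criteria $R$ simultaneously.*
2. *In deterministic time $S^{O(1)}\exp\{O(wL^5/\varepsilon^2)\}$, one can compute a policy $\sigma'$ depending only on $(t,z_t)$ and a number $\bar R$ such that the Bayes cost satisfies $R^\star\le R(\sigma')\le\bar R\le(1+\varepsilon)R^\star+\eta$.*
3. *Let the input also contain criteria $R_0,\ldots,R_n$ and bounds $b_1,\ldots,b_n$. Suppose that the constraints $R_j\le b_j$ are feasible, and let $R_0^\star$ be the constrained minimum of $R_0$. Within the same time bound, one can compute a policy with $R_0\le(1+\varepsilon)R_0^\star+\eta$ and $R_j\le(1+\varepsilon)b_j+\eta$ for $j\ge1$.*

Part 1 is an approximate complete class theorem. Part 3 covers the classical formulation, in which the expected sample size is minimized subject to an error bound for each class. Because $\eta$ and $T$ enter only through $L$, positive test costs give a purely relative guarantee.

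**Corollary 1.** *Suppose that a partition into $w$ chains is given and all $c_{im}\ge c>0$. For any horizon $T\le\infty$ and $\varepsilon\in(0,1]$, a policy of cost at most $(1+\varepsilon)R^\star$, and an estimate of $R^\star$ within the same factor, can be computed in time*

$$
S^{O(1)}\exp\big\{O\big(w\,\varepsilon^{-2}\log^5(2N/(c\varepsilon))\big)\big\}.
$$

## 4. Limits of Tractability

The exponential time hypothesis (ETH) states that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

### 4.1. Low Rank Is Not Enough

With one test, rank two gives a dynamic program in two dimensions. With a choice of tests, it is already hard to approximate.

**Theorem 3.** *Consider instances of the form (3) with $\operatorname{rank}(\mathbb B)=2$, a uniform prior, $\mathcal D=\mathcal N$, zero-one termination costs, $T\le N$, and the common test cost $1/(400T(N+1)^2)$.*

1. *It is NP-hard to distinguish $R^\star\le1/100$ from $R^\star\ge1/3$.*
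2. *Under ETH, $R^\star$ cannot be approximated within any constant factor in time $S^{O(1)}2^{o(N)}$.*

Every instance has a partition with $w\le N$. Under ETH, therefore, the factor $w$ in Corollary 1 cannot be replaced by $w^{1-\gamma}$ for any $\gamma>0$, whatever the power of the logarithm. The link between noiseless diagnosis and covering problems is classical (Hyafil and Rivest 1976). The point here is that two tilting parameters can express every set system.

### 4.2. One Chain Requires Superpolynomial Time

**Theorem 4.** *Consider instances with one chain, a uniform prior, $T\le N$, and $R^\star\ge N^{-3}$. Costs may be zero or class-dependent, and $\mathcal D$ is arbitrary.*

1. *Under ETH, for every $\gamma>0$, $R^\star$ cannot be approximated within any constant factor in time $S^{O(1)}\exp\{O((\log S)^{3/2-\gamma})\}$.*
2. *It is NP-hard to approximate $R^\star$ within a factor $1+N^{-8}$.*

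On these instances, Theorem 2 with $\eta=\varepsilon N^{-3}$ attains any fixed relative accuracy in time $S^{O(1)}\exp\{O(\log^5N)\}$. Under ETH, quasi-polynomial time is thus both sufficient and necessary. By part 2, the factor $\varepsilon^{-2}$ cannot be replaced by a power of $\log(1/\varepsilon)$ unless NP has quasi-polynomial algorithms.

## 5. Summary and Discussion

When tests can be chosen, the rank of the tilting matrix does not control the difficulty of sequential diagnosis. A partition into few monotone likelihood ratio chains does control it. Such a partition yields a short statistic that is nearly sufficient under every design, and hence policies of any prescribed accuracy.

The constants are large, and the scheme is a complexity result rather than a ready implementation. Three questions remain open. The best power of the logarithm for one chain lies, under ETH, between $3/2$ and $5$. Theorem 4 uses general costs, so a polynomial-time scheme may exist for zero-one losses. Finally, our analysis does not cover a class that changes during the diagnosis.

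# Appendix

## EC.1. Three Inequalities for a Chain

Fix a chain and a test with positive probabilities, and omit the index $m$. Let $v(a,b)$ be the total variation distance between $f_a$ and $f_b$. The Cauchy–Schwarz inequality gives the standard bound $v(a,b)^2\le1-e^{-2B(a,b)}\le2B(a,b)$.

**Lemma EC.1.** *Let $a\le k\le b$ and $v=v(a,b)$.*

1. *For every $y$, $\ \min\{f_a(y),f_b(y)\}/(1+v)\le f_k(y)\le\max\{f_a(y),f_b(y)\}/(1-v)$.*
2. *$B(a,b)\ge B(a,k)+B(k,b)$.*
3. *If $a=i_0<\cdots<i_n=b$, then*
$$
\sum_y\sqrt{f_a(y)f_b(y)}\ \prod_{j=1}^n\cosh\Big(\frac12\log\frac{f_{i_j}(y)}{f_{i_{j-1}}(y)}\Big)\le1.
$$

*Proof.* Summing (2) over one of its two outcomes gives

$$
f_a(y)P_k(Y\ge y)\ge f_k(y)P_a(Y\ge y),\qquad f_b(y)P_k(Y<y)\ge f_k(y)P_b(Y<y).
$$

Add these and use $P_a(Y\ge y)+P_b(Y<y)\ge1-v$. This yields the upper bound in part 1. In the same way,

$$
f_k(y)P_a(Y\le y)\ge f_a(y)P_k(Y\le y),\qquad f_k(y)P_b(Y>y)\ge f_b(y)P_k(Y>y).
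$$

Adding these and using $P_a(Y\le y)+P_b(Y>y)\le1+v$ yields the lower bound.

For part 2, write $e^{-B(a,b)}=\mathbb E_k[\sqrt{f_a/f_k}\,\sqrt{f_b/f_k}]$. The first factor is nonincreasing in $y$ and the second is nondecreasing. By Chebyshev's association inequality, the expectation is at most $e^{-B(a,k)}e^{-B(k,b)}$.

For part 3, put $r_j=f_{i_j}/f_{i_{j-1}}$. Since $\sqrt r\cosh(\frac12\log r)=(1+r)/2$, the sum equals $\mathbb E_{i_0}\prod_j(1+r_j)/2$. The function $G=\prod_{j\ge2}(1+r_j)/2$ is nondecreasing in $y$, so association gives $\mathbb E_{i_1}G=\mathbb E_{i_0}[r_1G]\ge\mathbb E_{i_0}G$. Therefore

$$
\mathbb E_{i_0}\big[G(1+r_1)/2\big]=(\mathbb E_{i_0}G+\mathbb E_{i_1}G)/2\le\mathbb E_{i_1}G.
$$

Induction on $n$ completes the proof. ∎

## EC.2. Proof of Theorem 1

There are fewer than $2(N+1)$ cells. A stored counter has at most $4T+1$ values and a stored level has $O(LT/\varepsilon)$ values. Each of the at most $K$ entries of $z$ thus has $e^{O(L)}$ possibilities. Since $K=O(wL^4/\varepsilon^2)$, the bound on the number of values follows.

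To prove (5), we may assume that $\sigma$ never stops before $T$. Indeed, moving its stopping probabilities to a fixed test can only increase each $\sigma(H)$. Cells with more than one class have depth less than $D=\lceil\log_2(N+1)\rceil$. We will use

$$
D\le2L,\qquad L\ge5,\qquad (N+1)(T+1)\le e^L,\qquad e^{-L}\le\eta/20.
$$

### Part 1 (The Error from Grouping)

Consider the *unpruned process*, which performs only steps 1 and 2 of Definition 2. Whether a cell splits depends only on its own counter and the data. Hence the cells of $z(H)$ are always among the cells of the unpruned process.

Let $a_n(i)$ be the left endpoint of the unpruned cell containing $i$ after the $n$th update. Define

$$
\tilde\ell_i(H)=\prod_{n\le t}f^{m_n}_{a_n(i)}(y_n),\qquad \rho_{it}=\tilde\ell_i(H)/\ell_i(H),\qquad \mathcal B_{it}=\{|\log\rho_{it}|>\varepsilon/2\},
$$

where $t=|H|$.

**Lemma EC.2.** *For every $i$ and $t\le T$, $\ \mathbb E_i[\max\{1,\rho_{it}\};\mathcal B_{it}]\le e^{-15L}$.*

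*Proof.* Condition on the past and on the test $m_n$. Start at the current cell of $i$ and descend toward $i$ until a cell is not exhausted, giving descendants counter zero. Call this cell $I=[a,b]$, and put $\beta_n=B^{m_n}(I)$. Both are determined before $y_n$ is seen, and $\beta_n\le\delta^2$ by (4).

Whenever a cell plays the role of $I$, it is either split for good or its charge is added to its counter. Its charges over all such periods therefore sum to at most $4T$. At most $D$ cells containing $i$ have more than one class, so along every history

$$
\sum_n\beta_n\le D\delta^2.\tag{EC.1}
$$

Omit the index $n$. Put $v=v(a,b)\le\sqrt{2\beta}\le1.5\delta$, and define the following functions of $y$:

$$
\phi=\max\{f_a,f_b\},\qquad\psi=\min\{f_a,f_b\},\qquad\omega=\frac{\phi}{1-v}-\frac{\psi}{1+v}.
$$

By Lemma EC.1(1), $|f_j-f_k|\le\omega$ for all $j,k\in I$. Also $\phi-\psi\le\omega\le\phi-\psi+3v\phi$. We have $(\phi-\psi)^2\le4\phi(\sqrt\phi-\sqrt\psi)^2$, $\ \sum_y(\sqrt\phi-\sqrt\psi)^2\le2\beta$, and $\sum_y\phi\le2$. Hence

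$$
\sum_y\frac{\omega^2}{\phi}\le2\sum_y\frac{(\phi-\psi)^2}{\phi}+18v^2\sum_y\phi\le88\beta.\tag{EC.2}
$$

Let $a(y)\in I$ be the value of $a_n(i)$ when the outcome is $y$, and put $X=f_{a(y)}(y)/f_i(y)-1$. The final cell of $i$ is not exhausted and does not jump. Apply Lemma EC.1(1) to that cell. The ratio of any two of its probabilities at $y$ is at least $(1-\delta)(1-1.5\delta)/(1+1.5\delta)\ge1-4\delta$. Thus $|X|\le5\delta$.

Let $E$ be the set of outcomes at which $I$ jumps. On $E$ we have $\omega>\delta\phi$, so $\omega\le\omega^2/(\delta\phi)$. Off $E$ we have $a(y)=a$. Since $f_a$ and $f_i$ both sum to one,

$$
|\mathbb E_iX|=\Big|\sum_{y\in E}\big(f_{a(y)}(y)-f_a(y)\big)\Big|\le\sum_{y\in E}\omega\le88\beta/\delta.
$$

Next, $f_i|X|\le\omega$. On $E$ this gives $f_iX^2\le5\delta\omega\le5\omega^2/\phi$. Off $E$ we have $f_i\ge(1-\delta)\phi/(1+v)\ge\phi/2$, so $f_iX^2\le2\omega^2/\phi$. By (EC.2), $\mathbb E_iX^2\le440\beta$.

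Let $s=1/(10\delta)=120L/\varepsilon$. For $|x|\le5\delta$, the second derivative of $(1+x)^{\pm s}$ is at most $s(s+1)(1-5\delta)^{-2s}\le6s^2$. Taylor's formula gives

$$
\mathbb E_i(1+X)^{\pm s}\le1+88s\beta/\delta+1320s^2\beta=1+22\beta/\delta^2.
$$

Therefore $\rho_{it}^{\pm s}\exp\{-22\sum_{n\le t}\beta_n/\delta^2\}$ is a supermartingale under class $i$. By (EC.1), $\mathbb E_i\rho_{it}^{\pm s}\le e^{22D}\le e^{44L}$.

On $\mathcal B_{it}$ we have $\max\{1,\rho_{it}\}\le(\rho_{it}^s+\rho_{it}^{-s})e^{-(s-1)\varepsilon/2}$. The expectation in the lemma is thus at most $2e^{44L-60L+1/2}\le e^{-15L}$. ∎

Let $\ell'_j(H)$ be the product that defines $\tilde\ell_j(H)$, with each factor rounded down to a power of $1+\xi$. Then

$$
e^{-\varepsilon/2}\tilde\ell_j\le\ell'_j\le\tilde\ell_j.\tag{EC.3}
$$

If class $j$ is still present in $z(H)$, then $\hat\ell_j=\ell'_j$. Otherwise $\hat\ell_j=0$. In particular $\hat\ell_i\le\tilde\ell_i$, so Lemma EC.2 proves the second inequality in (5).

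### Part 2 (Pruning and the Number of Cells)

Fix the true class $i$. We define four exceptional events, each of which means that the stated condition occurs at some $t\le T$.

**Event 1:** $\mathcal B_{it}$ holds. By Lemma EC.2, its probability is at most $Te^{-15L}\le e^{-L}$.

**Event 2:** $\ell_j>e^{3L}\ell_i$ for some $j$. Each likelihood ratio has mean one, so the probability is at most $T(N+1)e^{-3L}\le e^{-L}$.

**Event 3:** for some $j$, both $\mathcal B_{jt}$ and $\tilde\ell_j\ge e^{-6L}\ell_i$ hold. For fixed $j$ and $t$, the probability is at most

$$
e^{6L}\sum_{H\in\mathcal B_{jt}}\sigma(H)\tilde\ell_j(H)=e^{6L}\,\mathbb E_j[\rho_{jt};\mathcal B_{jt}]\le e^{-9L}.
$$

The union has probability at most $e^{-L}$.

**Event 4:** some classes $p\le q$ of one chain satisfy $\min\{\ell_p,\ell_q\}\ge e^{-6L}\ell_i$, and either

- (a) $\sum_{n\le t}B^{m_n}(p,q)>10L$, or
- (b) for some depth $d<D$, there are more than $100L/\delta^2$ pairs $(n,I)$ such that $n\le t$, $I\subseteq[p,q]$ is a cell of depth $d$, and $I$ jumps at $(m_n,y_n)$.

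In (b) we count all cells of the tree, whether or not they are in use.

To bound this event, fix $p,q,t$. The variable

$$
\frac{\sqrt{\ell_p\ell_q}}{\ell_i}\exp\Big\{\sum_{n\le t}B^{m_n}(p,q)\Big\}
$$

has mean one under class $i$, and it exceeds $e^{4L}$ in case (a).

For case (b), also fix $d$. Apply Lemma EC.1(3) to the sequence formed by $p$, $q$, and the endpoints of all depth-$d$ cells in $[p,q]$. All the hyperbolic cosines are at least one. A jump contributes a factor of at least $\cosh(\delta/2)\ge e^{\delta^2/10}$. Hence, if $C_t$ is the count in (b), then $(\sqrt{\ell_p\ell_q}/\ell_i)\,e^{\delta^2C_t/10}$ is a supermartingale under class $i$ that starts at one. It exceeds $e^{4L}$ in case (b).

By Markov's inequality, Event 4 has probability at most $T(N+1)^2(D+1)e^{-4L}\le e^{-L}$.

Now suppose that none of the four events occurs. We show by induction on $t$ that class $i$ remains present. Assume that it is present before update $t$.

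*Pruning spares class $i$.* Excluding Events 2 and 3 gives $\ell'_j\le\tilde\ell_j\le e^{3L+1/2}\ell_i$ for all $j$. Excluding Event 1 and using (EC.3) gives $\ell'_i\ge e^{-1}\ell_i$. Thus $\ell'_i/\max_j\ell'_j\ge e^{-4L}>64^{-L}$.

*Every survivor is plausible.* If $j$ survives pruning, then $\tilde\ell_j\ge\ell'_j\ge64^{-L}\ell'_i\ge e^{-5L-1}\ell_i$. Since Event 3 does not occur, $\mathcal B_{jt}$ fails. Therefore $\ell_j\ge e^{-6L}\ell_i$.

*The cap is not applied.* In a chain with survivors, let $p$ and $q$ be the first and the last of them. Neither (a) nor (b) holds for this pair. Consider the cells of one depth that lie in $[p,q]$ and have been split by time $t$.

- At most $100L/\delta^2$ of them were split because of a jump.
- An exhausted cell has charges totaling more than $4T$ over at most $T$ periods. By (4), it satisfies $\sum_{n\le t}B^{m_n}(I)>\delta^2/2$. Cells of one depth are disjoint, so Lemma EC.1(2) allows at most $20L/\delta^2$ such cells.

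At most two further cells of that depth meet $[p,q]$ without lying inside it. Every surviving cell is the whole chain or a half of a split cell that meets $[p,q]$. The chain therefore has at most

$$
1+2D(120L/\delta^2+2)\le500L^2/\delta^2
$$

surviving cells. Summing over the chains gives at most $K$, which completes the induction.

With probability at least $1-4e^{-L}\ge1-\eta$, we thus have $\hat\ell_i=\ell'_i\ge e^{-\varepsilon}\ell_i$ in all periods. This proves the first inequality in (5). ∎

## EC.3. Proofs of Theorem 2 and Corollary 1

We may assume that $1/\varepsilon$ and $1/\eta$ are integers. Put $\eta_0=\eta/(10(T+1))$.

*Removing zeros.* For each chain and test, number the outcomes in the order of (2). Pass the outcome through the kernel that sends $y$ to $y'$ with probability proportional to $\zeta^{|y-y'|}$, where $\zeta=\eta_0/(4T)$. All $2\times2$ minors of this kernel are nonnegative, so the Cauchy–Binet formula shows that (2) is preserved. The new probabilities are positive and have polynomial bit length.

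An outcome changes with probability at most $2\zeta/(1-\zeta)\le\eta_0/T$. Under any class and policy, the two models can therefore be coupled to agree with probability at least $1-\eta_0$. Every criterion changes by at most $(T+1)\eta_0=\eta/10$.

*Comparing criteria.* Build the statistic for the positive model with parameters $\varepsilon/4$ and $\eta_0$. This changes $L$ by at most a constant factor. Let $\hat R$ be (1) with $\hat\ell$ in place of $\ell$. Sum (5) over the periods, include the coupling error, and use $e^{\varepsilon/4}\le1+\varepsilon/3$. For every policy and criterion, we obtain

$$
R(\sigma)\le(1+\varepsilon/3)\hat R(\sigma)+\eta/3,\qquad
\hat R(\sigma)\le(1+\varepsilon/3)R(\sigma)+\eta/3.\tag{EC.4}
$$

Applying the map $r\mapsto(1+\varepsilon/3)r+\eta/3$ twice to $r\ge0$ gives at most $(1+\varepsilon)r+\eta$.

*Part 1.* We use the occupation measure argument of Derman and Strauch (1966), with weights $\kappa$. Given $\sigma$, define

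$$
x(t,z,\alpha)=\sum_{|H|=t,\ z(H)=z}\sigma(H,\alpha)\kappa(H).
$$

These numbers are nonnegative, vanish when $t=T$ and $\alpha$ is a test, and satisfy

$$
\sum_\alpha x(0,z,\alpha)=\mathbb I\{z=z_0\},\qquad
\sum_\alpha x(t+1,z',\alpha)=\sum_{(z,m,y):\,U(z,m,y)=z'}x(t,z,m)\,\kappa(z,m,y).\tag{EC.5}
$$

Moreover, $\hat R(\sigma)=\sum_{i,t,z,\alpha}\theta_ik_{it\alpha}u_i(z)\,x(t,z,\alpha)$.

Conversely, take any $x$ with these properties. Let $\sigma'$ choose $\alpha$ at $(t,z)$ with probability proportional to $x(t,z,\alpha)$, and let it stop with a fixed decision if all these weights vanish. Induction on $t$ in (EC.5) shows that $\sigma'$ generates exactly $x$. When $x$ comes from $\sigma$, we get $\hat R(\sigma')=\hat R(\sigma)$ for all criteria. Part 1 now follows from (EC.4).

*Part 2.* By backward induction, the minimizing actions in (6) define a policy $\sigma'$ that minimizes $\hat R$ over all policies, with value $J_0(z_0)$. Take $\bar R=(1+\varepsilon/3)J_0(z_0)+\eta/3$ and apply (EC.4).

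*Part 3.* Solve the linear program that minimizes $\hat R_0$ over the arrays $x$ above, subject to $\hat R_j\le(1+\varepsilon/3)b_j+\eta/3$. By (EC.4), every feasible policy gives a feasible point. Convert an optimal point to a policy as in part 1, and apply (EC.4) again.

*Running time.* The slack in (4) allows the charges to be found by numerical approximation in polynomial time. The rounded logarithms $\nu_i^m(y)$ can be found by comparing rational powers. All coefficients and all values of $J_t$ are rationals with bit length polynomial in $S$, $T$, $L$, and $1/\varepsilon$. Both (6) and the linear program are therefore solvable in time polynomial in these quantities and the number of states. Since $T\le e^L$, the stated bound follows. ∎

*Proof of Corollary 1.* Any policy that begins with a test costs at least $c$. So if the best immediate decision costs at most $c$, it is optimal. Otherwise $R^\star\ge c$.

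Let $T'=\lceil4/(c\varepsilon)\rceil$. A policy of cost $R$ runs more than $T'$ tests with probability at most $R/(cT')\le\varepsilon R/4$. Forcing it to stop at $T'$ adds at most this amount to its cost. Apply Theorem 2(2) with horizon $\min\{T,T'\}$, accuracy $\varepsilon/4$, and $\eta=c\varepsilon/4$. The resulting cost and estimate lie between $R^\star$ and $[(1+\varepsilon/4)^2+\varepsilon/4]R^\star\le(1+\varepsilon)R^\star$. ∎

## EC.4. Proof of Theorem 3

Take sets $A_m\subseteq\{1,\ldots,N\}$, with $N\ge2$, and a budget $T\le N$. Let $u$ be the least number of elements left uncovered by at most $T$ sets. Put $Q=400T(N+1)^2$.

The classes and the outcomes are $0,\ldots,N$. There is one test for each set, with

$$
f_i^m(0)\propto1,\qquad f_i^m(y)\propto Q^{1-2(i-y)^2}\quad(y\in A_m),
$$

and probability zero elsewhere. This has the form (3) with $\boldsymbol\beta_i=(i,i^2)^{\mathsf T}$, $\boldsymbol h_m(0)=\boldsymbol 0$, and $\boldsymbol h_m(y)=(4y,-2)^{\mathsf T}\log Q$ for $y\ge1$. The rank of $\mathbb B$ is two.

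Compare this with an ideal model in which tests are free, and test $m$ returns $i$ if $i\in A_m$ and returns $0$ otherwise. A real test deviates from the ideal outcome with probability at most $3/Q$ and costs $1/Q$. The two optimal costs thus differ by at most $4T/Q$.

In the ideal model, follow a deterministic policy along the history of zeros. It tests at most $T$ sets. Class $0$ and at least $u$ other classes produce this history and receive the same diagnosis, so at least $u$ classes are misdiagnosed. Testing an optimal collection of sets attains this bound. Therefore

$$
\Big|R^\star-\frac{u}{N+1}\Big|\le\frac1{100(N+1)^2}.
$$

For every $\gamma>0$, it is NP-hard to distinguish $u=0$ from $u\ge(1/e-\gamma)N$ (Feige 1998, proof of Theorem 5.3). Taking $\gamma=0.01$ and $N\ge20$ proves part 1.

For large $N$, a constant-factor approximation of $R^\star$ decides whether $u=0$. This includes vertex cover on graphs with $N$ edges, for which $S=N^{O(1)}$. Under ETH, that problem has no $2^{o(N)}$ algorithm (Impagliazzo et al. 2001; see also Cygan et al. 2015, Chapter 14). This proves part 2. ∎

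## EC.5. Proof of Theorem 4

We reduce from the problem of finding a $k$-clique, $2\le k\le n$, in a simple graph on $\{1,\ldots,n\}$. The costs will force the decision maker to pick $k$ vertices and then submit to an audit of a random pair of them.

Let $J=k(k-1)/2$, and list the pairs $1\le s_j<t_j\le k$ for $j=1,\ldots,J$. Fix a rational $\Gamma>1$.

*Classes and tests.* The horizon is $T=k+1$, and the chain is

$$
\mathsf A_0<\cdots<\mathsf A_J<\mathsf P_0<\cdots<\mathsf P_n<\mathsf Q_n<\cdots<\mathsf Q_0.
$$

For each vertex $v$ there is a test *pick $v$*, whose outcome is silence or an alarm. The probability of silence is

$$
1\ \text{ in }\mathsf A_j,\qquad \Gamma^{-\mathbb I\{v\le x\}}\ \text{ in }\mathsf P_x,\qquad \Gamma^{-1-\mathbb I\{v>x\}}\ \text{ in }\mathsf Q_x.
$$

It is nonincreasing along the chain, so (2) holds.

There is also an *audit*, with outcomes $0,\ldots,J$. Class $\mathsf A_0$ returns $0$. For $i\ge1$, class $\mathsf A_i$ returns $j\in\{1,\ldots,i\}$ with probability proportional to $\Gamma^j$. All later classes have the distribution of $\mathsf A_J$, namely $\varphi_j=\Gamma^j/(\Gamma+\cdots+\Gamma^J)$. Whenever the right side of (2) is positive, the two sides are equal. Thus (2) holds for the audit too.

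*Costs.* We first use unnormalized costs. Put

$$
W=\frac{8J}{\Gamma-1},\qquad V=W+8J=\Gamma W,\qquad\Lambda=\frac{\Gamma V}{\varphi_1},\qquad\Delta=\Gamma+\frac1\Gamma-2.
$$

All costs not listed below are zero.

- The audit costs $W\Gamma^{2k}$ in class $\mathsf Q_0$.
- The decision *exit* costs $\Lambda$ in class $\mathsf A_J$.
- For each $j$ and each ordered pair $(v,v')$ of adjacent vertices, there is a decision $(j,v,v')$. It costs $\Lambda$ in class $\mathsf A_{j-1}$. In addition, for each of the four pairs
$$
(x,r)=(v-1,s_j-1),\ (v,s_j),\ (v'-1,t_j-1),\ (v',t_j),
$$
we add $\Gamma^r/\varphi_j$ to its cost in $\mathsf P_x$ and $\Gamma^{2k-r}/\varphi_j$ to its cost in $\mathsf Q_x$.

Define the *total* of a policy as the sum of its expected costs over all classes. We claim that the minimum total is $V$ if there is a $k$-clique, and at least $V+\Delta$ otherwise. Note that $\Gamma V\ge V+\Delta$ and $8\Gamma\ge8+\Delta$.

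Consider $k$ silent picks, and let $n_x$ be the number of them that are at most $x$, counted with multiplicity. The likelihoods are $1$ in each $\mathsf A_i$, $\Gamma^{-n_x}$ in $\mathsf P_x$, and $\Gamma^{n_x-2k}$ in $\mathsf Q_x$. An audit at this point contributes $W$ to the total. After audit outcome $j\ge1$, the possible decisions contribute as follows.

- A decision $(j,v,v')$ contributes $\sum(\Gamma^{r-n_x}+\Gamma^{n_x-r})$, summed over its four pairs. This equals $8$ if the $s_j$th and $t_j$th smallest picks are $v$ and $v'$. Otherwise it is at least $8+\Delta$.
- A decision with index $j'<j$ contributes at least $8\varphi_j/\varphi_{j'}\ge8\Gamma$.
- Exit, or a decision with index $j'>j$, contributes at least $\Lambda\varphi_1=\Gamma V$.

If there is a clique, pick its vertices and then audit. After an alarm or audit outcome $0$, exit. This is free because $\mathsf A_J$ then has likelihood zero. After outcome $j\ge1$, take the matching decision. The total is $W+8J=V$.

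For the lower bound, it suffices to consider deterministic policies. Follow one for as long as it makes picks and they are silent. There are three cases.

1. It stops before an audit. All the classes $\mathsf A_i$ have likelihood one, so the total is at least $\Lambda\ge\Gamma V$.
2. It audits after fewer than $k$ picks. The audit alone contributes at least $W\Gamma^2=\Gamma V$.
3. It audits after exactly $k$ picks and must then stop. The total is at least $V$. It is at least $V+\Delta$ unless every two picks are adjacent, in which case the picks form a $k$-clique.

This proves the claim.

Now divide all costs by $VJ\Gamma^{J+2k}$. Since $1/\varphi_1\le J\Gamma^{J-1}$ and $V\ge8$, they then lie in $[0,1]$. We have $N=J+2n+2\ge T$ and $J+2k\le2k^2$. Under the uniform prior,

$$
R^\star\ge\frac1{(N+1)J\,\Gamma^{2k^2}},\tag{EC.6}
$$

and the optimal costs in the two cases differ by a factor of at least

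$$
1+\frac\Delta V=1+\frac{(\Gamma-1)^3}{8J\Gamma^2}.\tag{EC.7}
$$

For both choices of $\Gamma$ below, the instance has size $S=n^{O(1)}$ and can be built in time $n^{O(1)}$.

*Part 1.* Under ETH, 3-colorability of graphs with $h$ vertices cannot be decided in time $2^{o(h)}$ (Impagliazzo et al. 2001). We use the standard grouping reduction to clique (Cygan et al. 2015, Chapter 14).

Let $k=\lfloor h^{1/3}/\log h\rfloor$. After adding isolated vertices, divide the vertices into $k$ groups of size $\lceil h/k\rceil$. Form a new graph with one vertex for each coloring of each group. Join colorings of different groups if together they form a proper partial coloring. The new graph has a $k$-clique exactly when the original graph is 3-colorable. Its order $n$ satisfies $\log n=\Theta(h^{2/3}\log h)$.

Take $\Gamma=k^3$. For large $h$ we have $\Gamma^{2k^2}\le n$, so (EC.6) gives $R^\star\ge N^{-3}$. The factor in (EC.7) is at least $k/32$, which tends to infinity. A constant-factor approximation in time $S^{O(1)}\exp\{O((\log S)^{3/2-\gamma})\}$ would therefore decide 3-colorability in time $2^{o(h)}$.

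*Part 2.* Start from an arbitrary clique instance with $n\ge3$, and take $\Gamma=1+k^{-2}$. Then $\Gamma^{2k^2}\le e^2$, so (EC.6) gives $R^\star\ge N^{-3}$. The factor in (EC.7) is at least $1+1/(8k^8)$. This exceeds $1+N^{-8}$ because $N\ge2k$. An approximation within $1+N^{-8}$ therefore decides the clique problem. ∎
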